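\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage}

\newcommand{\yb}{\bm y}
\newcommand{\gb}{\bm g}
\newcommand{\ab}{\bm a}
\newcommand{\mb}{\bm m}
\newcommand{\zetab}{\bm\zeta}
\newcommand{\Ib}{\bm I}
\newcommand{\Jb}{\bm J}
\newcommand{\Wb}{\bm W}
\newcommand{\Xb}{\bm X}
\newcommand{\Yb}{\bm Y}
\newcommand{\Vb}{\bm V}
\newcommand{\Gb}{\bm G}
\newcommand{\Zb}{\bm Z}
\newcommand{\gf}{\nabla\bm f}
\newcommand{\Ex}{\mathbb E}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{A Short Convergence Proof for Gradient Tracking\\ with Multiple Local SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient tracking (GT) lets a network of agents train a common model on heterogeneous data, and local stochastic gradient descent (SGD) steps let them communicate less often. Ge and Chang combined the two in the local stochastic GT (LSGT) algorithm and proved a non-convex convergence bound with linear speedup in the number of agents $N$ and the number of local steps $E$. Their proof passes through local drift estimates, coupled error recursions and the inverse of a system matrix. In this paper, we give a proof that needs none of these. All errors are measured in one root-mean-square norm, taken over agents, rounds and samples. In this norm, one triangle-inequality lemma controls the local drift, the consensus error and the tracking error, and the theorem follows by substituting one scalar inequality into another. The resulting bound implies the original one with its stated constants. It holds under the single stepsize condition $\gamma\le(1-\lambda_w)^2/(20EL)$, where $\lambda_w$ is the mixing rate and $L$ is the smoothness constant.
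\end{abstract}

\section{Introduction}

Training data are often held by many devices that can exchange messages only with their neighbors. Learning from such data is usually posed as the problem
\begin{align}\label{eq:prob}
\min_{\yb\in\mathbb R^p}\ F(\yb)\triangleq\frac1N\sum_{n=1}^N f_n(\yb),
\end{align}
where the smooth, possibly non-convex cost $f_n$ is available only to agent $n$, through stochastic gradients. Two difficulties arise: the local costs may be very different, and communication is costly. The LSGT algorithm of Ge and Chang \cite{GC} meets the first by gradient tracking and the second by taking $E$ local steps per communication round. This paper concerns the proof of their main result, \cite[Theorem 1]{GC}.

\subsection{Literature Review}

GT methods were developed for exact gradients in \cite{Xu,NEXT,QuLi,NOS}. With stochastic gradients and one step per round, non-convex rates were obtained in \cite{Xin}, and the dependence on the network was sharpened in \cite{KLS} and, for strongly convex costs, in \cite{ACS}. Local updates with exact gradients were studied in \cite{LUGT}.

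For stochastic local updates, the proof in \cite{GC} first bounds the drift of both the model and the tracking variable within a round. It then derives recursions for the consensus and tracking errors, shows that the associated $2\times2$ matrix has spectral radius below one, bounds its resolvent, and inserts the result into a descent inequality. The theorem collects seven stepsize conditions along the way.

Two other analyses are close. Liu, Lin, Koloskova and Stich \cite[Theorem 4.1]{KGT} give the order of the communication complexity of GT with periodic communication, using a stepsize of order $(1-\lambda_w)^2/(EL)$. They assume a symmetric mixing matrix and state the rate for an initialization by global averaging. Song, Huang and Pu \cite{SHP} treat random time-varying networks and more general noise, and their recursion contains LSGT as a special case. They combine descent, drift, consensus and tracking estimates in a Lyapunov function \cite[Lemmas 2.4--2.8]{SHP}. For LSGT, their network-dependent noise term scales as $E^4\gamma^2$, whereas that of \cite{GC} scales as $E^2\gamma^2$. Other ways of tracking across local steps are studied in \cite{KGT,STGT}.

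\begin{table}[t]
\centering
\caption{Comparison of analyses of stochastic GT with periodic communication}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Analysis & $\Wb$ & order of $\gamma L$ & estimates combined by\\
\hline
Ge and Chang \cite{GC} & ds. & $1/(E^2N)$ & $2\times2$ linear system\\
Liu et al.\ \cite{KGT} & ds.\ and sym. & $1/E$ & Lyapunov function\\
Song et al.\ \cite{SHP} & ds. & $1/E^2$ & Lyapunov function\\
\hline
This paper & ds. & $1/E$ & scalar substitution\\
\hline
\end{tabular}

\smallskip
{\small ``ds.'' is doubly stochastic and ``sym.'' is symmetric. The dependence on $\lambda_w$ is suppressed.}
\end{table}

Our method belongs to a different line of work, which bounds norms of whole trajectories in terms of one another. Nedi\'c, Olshevsky and Shi \cite{NOS} applied this small-gain argument to deterministic, strongly convex GT with a weighted supremum norm. Square-summed error sequences were used for deterministic convex GT by Xu, Zhu, Soh and Xie \cite{Xu}.

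\subsection{Contribution}

We give a short, self-contained proof of \cite[Theorem 1]{GC}. The small-gain principle is borrowed from \cite{Xu,NOS}, and the descent step is the standard one for local methods (see, e.g., \cite{SCAFFOLD,SHP}). What we add is the choice of the quantity to which they are applied. To each variable we attach one number, its \emph{spread}: the largest root-mean-square distance, over the stages of a round, from the network average at the start of that round. This has three effects.
\begin{itemize}
\item The spread contains both the local drift and the disagreement between agents, so no separate drift estimate is needed.
\item The model and the tracking variable both evolve by mixing once and then moving locally, so the same lemma bounds both spreads.
\item The norm already averages over rounds, so there is no error recursion to unroll, and there are no Young parameters or Lyapunov weights to choose.
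\end{itemize}
The proof also yields smaller constants and a wider stepsize range than \cite{GC}; see Table~\ref{tab}. We do not treat the hybrid-data extension in \cite[Sec.~5]{GC}.

{\bf Synopsis:} Sec.~\ref{sec:model} lists the assumptions. Sec.~\ref{sec:alg} recalls LSGT and states the results, which are proved in Sec.~\ref{sec:proof}. Sec.~\ref{sec:con} concludes, and the appendices prove the three lemmas.

{\bf Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. With $\mathbf 1$ the vector of $N$ ones, $\Jb\triangleq\frac1N\mathbf 1\mathbf 1^\top$. Both $\Jb$ and $\Ib-\Jb$ are orthogonal projections. If $\Yb\in\mathbb R^{N\times p}$ has rows $\yb_n^\top$, then $\bar\yb\triangleq\frac1N\sum_n\yb_n$, and $\gf(\Yb)$ is the matrix with rows $\nabla f_n(\yb_n)^\top$.

\section{Network Model and Assumptions}\label{sec:model}

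The setting is that of \cite{GC}.

\subsection{Network Model}

The agents are the nodes of a connected graph, and they average their neighbors' variables with weights $\Wb\in\mathbb R^{N\times N}$. The graph enters the analysis only through the following condition, which does not require symmetry.

\begin{Assumption}\label{as:W}
$\Wb\mathbf 1=\mathbf 1$, $\mathbf 1^\top\Wb=\mathbf 1^\top$, and $\lambda_w\triangleq\|\Wb-\Jb\|<1$.
\end{Assumption}

\subsection{Problem Assumptions}

\begin{Assumption}\label{as:low}
There is a real number $\underline F$ with $F(\yb)\ge\underline F$ for all $\yb$.
\end{Assumption}

\begin{Assumption}\label{as:L}
Every $f_n$ is differentiable, and $\nabla f_n$ is $L$-Lipschitz.
\end{Assumption}

At each sampling step, agent $n$ draws a mini-batch of size $|\mathcal I|$ and computes a stochastic gradient $\gb_n$ at its current point $\yb_n$.

\begin{Assumption}\label{as:noise}
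Conditionally on all earlier sampling steps, $\gb_1,\ldots,\gb_N$ are independent and satisfy
\[
\Ex[\gb_n]=\nabla f_n(\yb_n),\qquad \Ex\|\gb_n-\nabla f_n(\yb_n)\|^2\le\frac{\sigma^2}{|\mathcal I|}.
\]
\end{Assumption}

The conditioning and the independence are left implicit in \cite[Assumption 5]{GC}. They are used there, as here, to obtain the factor $1/N$ in the variance of the averaged gradient.

\section{LSGT Algorithm and Its Convergence}\label{sec:alg}

\subsection{Review of LSGT Algorithm}

Let the rows of $\Yb^r,\Vb^r,\Gb^r\in\mathbb R^{N\times p}$ hold the agents' models, tracking variables and stochastic gradients at the start of round $r$. All rows of $\Yb^0$ equal one deterministic vector, and $\Vb^0=\Gb^0$ is sampled at $\Yb^0$. In matrix form, round $r$ of \cite[Algorithm 1]{GC} begins with the communication step
\begin{align}\label{eq:mix}
\Yb^{r,0}=\Wb\Yb^r,\qquad \Vb^{r,0}=\Wb\Vb^r,\qquad \Gb^{r,0}=\Gb^r.
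\end{align}
It continues, for $q=1,\ldots,E$, with the local steps
\begin{align}\label{eq:local}
\Yb^{r,q}=\Yb^{r,q-1}-\gamma\Vb^{r,q-1},\qquad
\Vb^{r,q}=\Vb^{r,q-1}+\Gb^{r,q}-\Gb^{r,q-1},
\end{align}
where $\Gb^{r,q}$ is sampled at $\Yb^{r,q}$. It ends by setting $(\Yb^{r+1},\Vb^{r+1},\Gb^{r+1})=(\Yb^{r,E},\Vb^{r,E},\Gb^{r,E})$.

\subsection{Convergence Rate Analysis}

Write $\Delta\triangleq F(\bar\yb^0)-\underline F$ for the initial gap and $\phi_v^0\triangleq\Ex\|\Vb^0-\Jb\Vb^0\|_F^2$ for the initial tracking error.

\begin{Theorem}\label{thm}
Under Assumptions \ref{as:W} to \ref{as:noise}, let $E,T\ge1$ and
\begin{align}\label{eq:step}
0<\gamma\le\frac{(1-\lambda_w)^2}{20EL}.
\end{align}
Then
\begin{align}\label{eq:main}
\frac1T\sum_{r=0}^{T-1}\Ex\bigg\|\frac1N\sum_{n=1}^N\nabla f_n(\yb_n^r)\bigg\|^2
\le\frac{4\Delta}{\gamma ET}+\frac{4L\gamma\sigma^2}{N|\mathcal I|}
+\frac{200E^2L^2\gamma^2}{(1-\lambda_w)^4}\bigg(\frac{\sigma^2}{|\mathcal I|}+\frac{\phi_v^0}{NT}\bigg).
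\end{align}
\end{Theorem}
{\bf Proof:} Mixing bounds the spread of the models in terms of the average gradient, and descent bounds the average gradient in terms of the spread. Sec.~\ref{sec:proof} states the two inequalities and combines them. \hfill$\blacksquare$

\medskip
Theorem \ref{thm} contains \cite[Theorem 1]{GC}. Of the seven stepsize conditions assumed there, we need only those numbered (26) and (31), which are reproduced in \eqref{eq:GCstep}.

\begin{Corollary}\label{cor:GC}
\emph{(Theorem of Ge and Chang)} Under Assumptions \ref{as:W} to \ref{as:noise}, let $\gamma>0$ satisfy
\begin{align}\label{eq:GCstep}
\gamma\le\frac{3(1-\lambda_w^2)^2}{320(1+7\lambda_w^2)(1+\lambda_w^2)[1+8(E-1)\lambda_w]NL},
\qquad
\gamma\le\frac1{62E(1+\lambda_w^2)NL}.
\end{align}
Then the left side of \eqref{eq:main} is at most
\begin{align}\label{eq:GC}
\frac{4\Delta}{\gamma ET}+\frac{40L\gamma\sigma^2}{N|\mathcal I|}
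+\frac{16(1+7\lambda_w^2)^2E^2L^2\gamma^2}{(1-\lambda_w^2)^4}
\bigg(\frac{2577N\sigma^2}{|\mathcal I|}+\frac{111\phi_v^0}{T}\bigg).
\end{align}
\end{Corollary}
{\bf Proof:} If $\lambda_w\le1/8$, the second condition gives $\gamma EL\le1/62\le(1-\lambda_w)^2/20$. Otherwise $1+8(E-1)\lambda_w\ge E$, and since $(1+\lambda_w)^2\le2(1+\lambda_w^2)$, the first condition gives $\gamma EL\le6(1-\lambda_w)^2/320$. So \eqref{eq:step} holds in both cases. Moreover,
\[
\frac{200}{(1-\lambda_w)^4}=\frac{200(1+\lambda_w)^4}{(1-\lambda_w^2)^4}\le\frac{16\cdot50\,(1+7\lambda_w^2)^2}{(1-\lambda_w^2)^4},
\]
so each term on the right of \eqref{eq:main} is at most its counterpart in \eqref{eq:GC}. \hfill$\blacksquare$

\medskip
The linear speedup follows by inserting $\gamma=\sqrt{N/(ET)}$ into \eqref{eq:step} and \eqref{eq:main}. For $T\ge N^3E^3$ this choice has $E^2\gamma^2=NE/T\le1/\sqrt{NET}$. The corresponding requirement in \cite[Corollary 1]{GC} is $T\ge N^5E^3$.

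\begin{Corollary}
Under Assumptions \ref{as:W} to \ref{as:noise}, let $\gamma=\sqrt{N/(ET)}$ and $T\ge\max\{N^3E^3,\ 400NEL^2/(1-\lambda_w)^4\}$. Then the left side of \eqref{eq:main} is at most
\[
\frac1{\sqrt{NET}}\bigg[4\Delta+\frac{4L\sigma^2}{|\mathcal I|}
+\frac{200L^2}{(1-\lambda_w)^4}\bigg(\frac{\sigma^2}{|\mathcal I|}+\frac{\phi_v^0}{NT}\bigg)\bigg].
\]
\end{Corollary}

\begin{Remark}
{\rm (Dependence on the network) Theorem \ref{thm} covers exact averaging, $\lambda_w=0$, which the condition $\gamma\le\lambda_w^2/(32ENL)$ of \cite[Lemma 1]{GC} excludes. The fourth power of the spectral gap in \eqref{eq:main} is the same as in \cite{GC}, and we do not claim that it is optimal. Longer arguments give a smaller power in the noise term when $E=1$ \cite{Xin,KLS}.}
\end{Remark}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{Key Lemmas}

For a family $(\Zb^r)_{0\le r<T}$ of random $N\times p$ matrices, define
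\begin{align}\label{eq:norm}
\rms{\Zb^r}\triangleq\bigg(\frac1{NT}\sum_{r=0}^{T-1}\Ex\|\Zb^r\|_F^2\bigg)^{1/2}.
\end{align}
Inside $\rms{\cdot}$, the letter $r$ is always the summation index. This is an $L^2$ norm, so it obeys the triangle inequality. The left side of \eqref{eq:main} equals $H^2$, where
\[
H\triangleq\rms{\Jb\gf(\Yb^r)}.
\]
For $\Zb\in\{\Yb,\Vb\}$, the \emph{spread} of $\Zb$ is the number
\begin{align}\label{eq:spread}
D_Z\triangleq\max\Big\{\rms{\Zb^r-\Jb\Zb^r},\ \max_{0\le q\le E}\rms{\Zb^{r,q}-\Jb\Zb^r}\Big\}.
\end{align}
These numbers are finite: the gradients are Lipschitz and the noise has bounded variance, so all iterates are square integrable by induction. We also define the nonnegative constants $\kappa,s,b,\varepsilon_Z$ by
\[
\kappa=\frac{\gamma EL}{(1-\lambda_w)^2},\qquad
s^2=\frac{\sigma^2}{|\mathcal I|},\qquad
b^2=\frac{2\Delta}{\gamma ET}+\frac{2L\gamma s^2}{N},\qquad
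\varepsilon_Z^2=\frac{\Ex\|\Zb^0-\Jb\Zb^0\|_F^2}{NT}.
\]
Thus $\varepsilon_Y=0$ and $\varepsilon_V^2=\phi_v^0/(NT)$. Assumptions \ref{as:W} to \ref{as:noise} are in force in the three lemmas below, which are proved in Appendices \ref{app:mix} to \ref{app:descent}.

The first lemma bounds the spread of either variable by the distance it travels between two communications.

\begin{Lemma}\label{lem:mix}
\emph{(Mixing)} For $\Zb\in\{\Yb,\Vb\}$,
\[
(1-\lambda_w)D_Z\le\varepsilon_Z+\max_{0\le q\le E}\rms{\Zb^{r,q}-\Zb^{r,0}}.
\]
\end{Lemma}

Applying it to $\Vb$ and then to $\Yb$ eliminates the tracking variable.

\begin{Lemma}\label{lem:spread}
\emph{(Spread of the Models)} For every $\gamma>0$,
\begin{align}\label{eq:D}
LD_Y\le\kappa\,(H+2LD_Y+3s+\varepsilon_V).
\end{align}
\end{Lemma}

The inequality in the other direction comes from viewing a round as one inexact SGD step for $F$.

\begin{Lemma}\label{lem:descent}
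\emph{(Descent)} If $\gamma EL\le1/2$, then
\begin{align}\label{eq:H}
H\le b+2LD_Y.
\end{align}
\end{Lemma}

\subsection{Proof of Theorem \ref{thm}}

Condition \eqref{eq:step} says that $\kappa\le1/20$, so Lemma \ref{lem:descent} applies. Substituting \eqref{eq:H} into \eqref{eq:D} gives
\[
\tfrac45LD_Y\le(1-4\kappa)LD_Y\le\kappa\,(b+3s+\varepsilon_V).
\]
By \eqref{eq:H} again,
\[
H\le b+\tfrac52\kappa\,(b+3s+\varepsilon_V)\le\tfrac98b+\tfrac52\kappa\,(3s+\varepsilon_V).
\]
Now square, using $(x+y)^2\le\frac32x^2+3y^2$ and $(3s+\varepsilon_V)^2\le10(s^2+\varepsilon_V^2)$. Since $\frac32\cdot\frac{81}{64}\le2$ and $3\cdot\frac{25}4\cdot10\le200$, we obtain
\[
H^2\le2b^2+200\kappa^2(s^2+\varepsilon_V^2),
\]
which is \eqref{eq:main}. \hfill$\blacksquare$

\section{Conclusion}\label{sec:con}

We have derived the convergence theorem for LSGT from the two scalar inequalities \eqref{eq:D} and \eqref{eq:H}, with smaller constants and a weaker stepsize condition than in \cite{GC}. The network part of the proof uses only the triangle inequality and the contraction of $\Wb$. Unbiasedness and independence of the noise enter only in the descent step.

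\appendix

\section{Preliminaries}

The local steps \eqref{eq:local} leave $\Vb-\Gb$ unchanged, and the communication step \eqref{eq:mix} leaves $\Jb(\Vb-\Gb)$ unchanged because $\Jb\Wb=\Jb$. Since $\Vb^0=\Gb^0$, we have the usual tracking identity
\begin{align}\label{eq:track}
\Jb\Vb^r=\Jb\Gb^r,\qquad \Jb\Vb^{r,q}=\Jb\Gb^{r,q}\quad(0\le q\le E).
\end{align}
Let $\Xb^{r,q}$ be the point at which $\Gb^{r,q}$ was sampled, that is, $\Xb^{r,0}=\Yb^r$ and $\Xb^{r,q}=\Yb^{r,q}$ for $q\ge1$. Assumptions \ref{as:L} and \ref{as:noise} and definition \eqref{eq:spread} give, for $0\le q\le E$,
\begin{align}\label{eq:close}
\rms{\Gb^{r,q}-\gf(\Xb^{r,q})}\le s,\qquad
\rms{\gf(\Xb^{r,q})-\gf(\Jb\Yb^r)}\le LD_Y.
\end{align}

\section{Proof of Lemma \ref{lem:mix}}\label{app:mix}

Let $M$ be the maximum in the statement. Since $\Zb^{r,0}=\Wb\Zb^r$ and $(\Wb-\Jb)\Jb=\bm0$,
\[
\Zb^{r,q}-\Jb\Zb^r=(\Wb-\Jb)(\Zb^r-\Jb\Zb^r)+(\Zb^{r,q}-\Zb^{r,0}).
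\]
Hence $\rms{\Zb^{r,q}-\Jb\Zb^r}\le\lambda_wD_Z+M$ for $0\le q\le E$. Next, $\Zb^{r+1}-\Jb\Zb^{r+1}=(\Ib-\Jb)(\Zb^{r,E}-\Jb\Zb^r)$. Separating the term $r=0$ in \eqref{eq:norm} and shifting the index of the others therefore gives
\[
\rms{\Zb^r-\Jb\Zb^r}\le\varepsilon_Z+\rms{\Zb^{r,E}-\Jb\Zb^r}\le\varepsilon_Z+\lambda_wD_Z+M.
\]
Every term in \eqref{eq:spread} is now bounded, and $D_Z\le\varepsilon_Z+\lambda_wD_Z+M$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:spread}}

The update of $\Vb$ telescopes to $\Vb^{r,q}-\Vb^{r,0}=\Gb^{r,q}-\Gb^{r,0}$. By \eqref{eq:close}, both $\Gb^{r,q}$ and $\Gb^{r,0}$ lie within $s+LD_Y$ of $\gf(\Jb\Yb^r)$ in the norm \eqref{eq:norm}. Lemma \ref{lem:mix} for $\Vb$ thus gives
\begin{align}\label{eq:DV}
(1-\lambda_w)D_V\le\varepsilon_V+2s+2LD_Y.
\end{align}
For the models, $\Yb^{r,q}-\Yb^{r,0}=-\gamma\sum_{k=0}^{q-1}\Vb^{r,k}$. By \eqref{eq:track} and \eqref{eq:close}, $\rms{\Vb^{r,k}}\le\rms{\Jb\Gb^r}+D_V\le H+s+D_V$. Lemma \ref{lem:mix} for $\Yb$ thus gives
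\[
(1-\lambda_w)D_Y\le\gamma E\,(H+s+D_V).
\]
Multiplying by $1-\lambda_w\le1$ and using \eqref{eq:DV}, we get $(1-\lambda_w)^2D_Y\le\gamma E\,(H+2LD_Y+3s+\varepsilon_V)$, which is \eqref{eq:D}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}

Put $\eta=\gamma E$ and $\ab^r=\nabla F(\bar\yb^r)$. Averaging the model updates over the agents and using \eqref{eq:track} gives $\bar\yb^{r+1}=\bar\yb^r-\eta(\mb^r+\zetab^r)$, where
\[
\mb^r=\frac1{NE}\sum_{q=0}^{E-1}\sum_{n=1}^N\nabla f_n(\bm x_n^{r,q}),\qquad
\zetab^r=\frac1{NE}\sum_{q=0}^{E-1}\sum_{n=1}^N\big(\gb_n^{r,q}-\nabla f_n(\bm x_n^{r,q})\big).
\]
The $NE$ noise vectors in $\zetab^r$, including those with $q=0$, are sampled after $\Yb^r$ is determined. By Assumption \ref{as:noise} they have conditional mean zero and are pairwise orthogonal in $L^2$. Hence $\Ex\langle\ab^r,\zetab^r\rangle=0$ and $\Ex\|\zetab^r\|^2\le s^2/(NE)$. The $L$-smoothness of $F$, the inequality $\frac12\|\mb^r+\zetab^r\|^2\le\|\mb^r\|^2+\|\zetab^r\|^2$, and $L\eta\le\frac12$ then give
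\begin{align*}
\Ex F(\bar\yb^{r+1})-\Ex F(\bar\yb^r)
&\le-\eta\,\Ex\langle\ab^r,\mb^r\rangle+\frac\eta2\Ex\|\mb^r\|^2+\frac{L\eta^2s^2}{NE}\\
&=\frac\eta2\Big(\Ex\|\mb^r-\ab^r\|^2-\Ex\|\ab^r\|^2\Big)+\frac{L\eta^2s^2}{NE}.
\end{align*}
Identify a vector $\ab$ with the matrix $\mathbf 1\ab^\top$, so that $\rms{\ab^r}^2=\frac1T\sum_r\Ex\|\ab^r\|^2$. Summing over $0\le r<T$, using $F\ge\underline F$, and dividing by $\eta T/2$ yields
\begin{align}\label{eq:a}
\rms{\ab^r}^2\le b^2+\rms{\mb^r-\ab^r}^2.
\end{align}
Under this identification $\ab^r=\Jb\gf(\Jb\Yb^r)$, so \eqref{eq:close} gives $\rms{\Jb\gf(\Xb^{r,q})-\ab^r}\le LD_Y$ for every $q$. Averaging over $0\le q<E$ shows that $\rms{\mb^r-\ab^r}\le LD_Y$, and \eqref{eq:a} then gives $\rms{\ab^r}\le b+LD_Y$. Taking $q=0$ instead shows that $H\le\rms{\ab^r}+LD_Y$. Together these prove \eqref{eq:H}. \hfill$\blacksquare$

\end{document}
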